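# A Short Proof of Efficiency for On-Line Estimation of Autoregressive Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sharia proved that the recursive likelihood estimator, truncated around the least squares estimator, converges almost surely faster than $t^{-\delta}$ for every $\delta<1/2$ and is asymptotically efficient. The setting is a stationary AR(1) model with i.i.d. innovations, a finite fourth moment and a locally regular score function. We give a short proof which obtains both conclusions from one pathwise inequality. It allows a truncation radius of order $t^{-\varepsilon}$ for any $0<\varepsilon<1/2$, provided that the innovations have a moment of order $1/\varepsilon$. Under the same conditions on the innovations, it also applies to causal stationary AR($m$) models.

**Keywords:** Asymptotic efficiency, Autoregression, Martingales, Recursive likelihood procedures, Truncated stochastic approximation

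## 1 Introduction

Stochastic approximation (SA) began with the scheme of Robbins and Monro [8] for locating a zero of a function from noisy evaluations. Applied to a score function, it yields estimators that are updated one observation at a time. For i.i.d. observations their efficiency was studied in [5] and [6], where the idea of steering the recursion by an auxiliary estimator also appears.

Sharia [12] developed this idea for autoregression. The efficiency theorem of that paper, its Corollary 5.3, concerns a likelihood recursion confined to a shrinking interval around the least squares (LS) estimator. The proof has three stages. First, a rate of convergence is derived from the Robbins–Siegmund theorem [9] and estimates in [10]. Next, this rate is used to show that the truncations eventually stop. Finally, the untruncated recursion is linearised using results from [11]. The later general theory in [13]–[15] keeps these stages.

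In this article the three stages are replaced by one. We measure the distance from the estimator to a moving point which carries all the noise of the recursion. This point eventually lies in the truncation interval, so truncation can only decrease the distance. Suitably normalised, the distance grows at each step by at most a term of higher order. No almost supermartingale theorem, Lyapunov function or Lenglart–Rebolledo inequality is needed, and we never have to show that the truncations stop. The only probabilistic limit theorems used are the ergodic theorem and the classical strong law and central limit theorem for martingales.

Several ingredients have precedents. Subtracting an averaged noise sequence from an SA iterate is a known device (see [16], [2] and [4]). Telescoping the error multiplied by the information is used in [12] and [15], and in [7] for a two-step procedure without truncations. What we add is the use of the noise sequence as the reference point for the truncation, followed by a Gronwall estimate.

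Section 2 describes the procedure and the idea of the proof, and Section 3 states the main theorem. Section 4 is independent of it and treats the three general theorems of [12]. These also have short proofs, although one assertion has to be corrected. Section 5 considers Student innovations and AR($m$) processes. Proofs are given in Appendix A, and the standard facts they use are in Appendix B.

## 2 Likelihood procedures with LS truncations

Consider the AR(1) process

$$X_t=\theta X_{t-1}+\xi_t,\qquad t\ge1, \tag{2.1}$$

where the $\xi_t$ are i.i.d. with density $g$. Write $\psi=-g'/g$ for the score function and $i_g=\int\psi^2g$ for the Fisher information. The LS estimator is computed from

$$\hat I_t=\hat I_{t-1}+X_{t-1}^2,\qquad \hat\theta^{LS}_t=\hat\theta^{LS}_{t-1}+\hat I_t^{-1}X_{t-1}\big(X_t-\hat\theta^{LS}_{t-1}X_{t-1}\big). \tag{2.2}$$

Put $\Gamma_t=i_g\hat I_t$ and $U_t=[\hat\theta^{LS}_t-c\hat I_t^{-\varepsilon},\ \hat\theta^{LS}_t+c\hat I_t^{-\varepsilon}]$. Let $\Phi_U(z)$ be the point of $U$ nearest to $z$. The procedure of [12] is

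$$\tilde\theta_t=\hat\theta_{t-1}+\Gamma_t^{-1}X_{t-1}\psi\big(X_t-\hat\theta_{t-1}X_{t-1}\big),\qquad \hat\theta_t=\Phi_{U_t}(\tilde\theta_t). \tag{2.3}$$

The starting values $\hat\theta_0$, $\hat\theta_0^{LS}$ and $\hat I_0\ge0$ are arbitrary constants.

The idea of the proof is as follows. For every closed interval $U$,

$$|\Phi_U(z)-y|\le|z-y|\qquad\text{if } y\in U. \tag{2.4}$$

The usual choice is $y=\theta$. This bounds the size of the error but cannot identify its limit law, which is why one then has to show that the truncations stop. We take instead $y=\theta+\Gamma_t^{-1}M_t$, where $M_t$ is the martingale part of the accumulated scores. The noise then cancels exactly in (2.4). The linear part of the drift cancels as well, against the increment of $\Gamma_t$, and only the nonlinear part is left to estimate.

*Throughout, $\Delta_t=\hat\theta_t-\theta$ and $\mathcal F_t=\sigma(X_0,\dots,X_t)$. Limits and the symbols $O$ and $o$ are understood almost surely unless stated otherwise. "Eventually" means for all $t$ beyond an almost surely finite random time.*

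## 3 Convergence and asymptotic efficiency

**Theorem 3.1** *Let $\hat\theta_t$ be defined by (2.2) and (2.3), with $c>0$ and $0<\varepsilon<1/2$. Suppose that*

**(C1)** *$X_t$ is strictly stationary, and the $\xi_t$ are i.i.d. and independent of $X_0$, with density $g$, mean zero, variance $\sigma^2$ and $E|\xi_1|^{1/\varepsilon}<\infty$;*

**(C2)** *$0<i_g<\infty$ and, for some $\kappa>0$,*
$$Q(w):=E\psi(\xi_1-w)=-i_gw+O(|w|^{1+\kappa})\qquad\text{as } w\to0;$$

**(C3)** *$h(w):=E[\psi(\xi_1-w)-\psi(\xi_1)]^2\to0$ as $w\to0$.*

*Then, for any starting values, $t^\delta\Delta_t\to0$ almost surely for every $\delta<1/2$, and*

$$\Delta_t=\Gamma_t^{-1}\sum_{s=1}^tX_{s-1}\psi(\xi_s)+o_P(t^{-1/2}). \tag{3.1}$$

*Furthermore, with the conditional Fisher information $I_t=i_g\sum_{s=1}^tX_{s-1}^2$,*

$$I_t^{1/2}\Delta_t\xrightarrow{d}\mathcal N(0,1),\qquad t^{1/2}\Delta_t\xrightarrow{d}\mathcal N\Big(0,\ \frac{1-\theta^2}{\sigma^2i_g}\Big). \tag{3.2}$$

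**Remark 3.2** Theorem 3.1 contains [12, Corollary 5.3]. There $E\xi_1^4<\infty$ and $1/4\le\varepsilon<1/2$, so the moment condition in (C1) holds. Conditions (C2) and (C3) are (5.6)–(5.9) of [12], where $i_g$ is likewise the Fisher information (see its definition after (2.3) there). The linear term in (5.7) of [12] is printed with a sign that contradicts (5.6). We use the sign required by (5.6).

**Remark 3.3** The theorem gives $\hat\theta_t-\hat\theta_t^{LS}=o(t^{-\varepsilon})$, so $\hat\theta_t$ is eventually interior to $U_t$. Thus the truncations do stop, but here this is a consequence of the theorem and not a step in its proof.

## 4 General procedures

In [12] the efficiency theorem is reached through three general results, numbered 3.1, 4.1 and 4.5 there. We do not need them for Theorem 3.1, but we include them with short proofs because they apply more widely.

In this section (2.1) holds without any independence or stationarity, and

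$$\hat\theta_t=\Phi_{[\alpha_t,\beta_t]}\Big(\hat\theta_{t-1}+\Gamma_t^{-1}\gamma(X_{t-1})\phi_t(X_t-\hat\theta_{t-1}X_{t-1})\Big). \tag{4.1}$$

Here $\gamma$ and $\phi_t$ are measurable functions, and $\Gamma_t\neq0$ is any predictable process. The bounds $-\infty\le\alpha_t\le\beta_t\le\infty$ are adapted, and $\theta\in[\alpha_t,\beta_t]$ eventually.

Put $\zeta_t(u)=\gamma(X_{t-1})\phi_t(\xi_t-uX_{t-1})$. Let $b_t(u)$ and $q_t(u)$ be the first and second moments of $\zeta_t(u)$ under the conditional law of $\xi_t$ given $\mathcal F_{t-1}$, assumed finite wherever they occur. Set

$$K_t(u)=2u\Gamma_t^{-1}b_t(u)+\Gamma_t^{-2}q_t(u),$$

and write $x^{\pm}=\max(\pm x,0)$.

**Theorem 4.1** *(i) If $\beta_t-\alpha_t\to0$, then $\Delta_t\to0$.*

*(ii) If $\sum_t[K_t(\Delta_{t-1})]^+/(1+\Delta_{t-1}^2)<\infty$ almost surely, then $|\Delta_t|$ has a finite limit.*

*(iii) Under the condition of (ii), $\Delta_t\to0$ almost surely on any event $A$ on which, for all $\eta\in(0,1)$,*

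$$\sum_t\inf\big\{[K_t(u)]^-:\ \eta\le|u|\le1/\eta,\ \ \theta+u\in[\alpha_{t-1},\beta_{t-1}]\big\}=\infty. \tag{4.2}$$

*An infimum over the empty set is taken to be $1$.*

**Remark 4.2** In [12], almost sure convergence on the whole space is asserted as soon as $P(A)>0$. This is false, and convergence on $A$ is the correct conclusion.

To see this, let $\theta=0$, let the $X_t$ be independent symmetric signs, and take $\gamma(x)=\phi_t(x)=x$ with no truncation. Put $\Gamma_t=t$ on $A=\{X_0=1\}$ and $\Gamma_t=4^t$ off $A$. Then $K_t(u)=-2u^2/\Gamma_t+(1+u^2)/\Gamma_t^2$, so the condition of (ii) holds, and (4.2) holds on $A$. If $\hat\theta_0=2$, then $|\hat\theta_t|\le2$, and off $A$ the total movement is at most $3\sum_{t\ge1}4^{-t}=1$. Hence $\hat\theta_t\ge1$ off $A$.

The applications in [12] have $P(A)=1$ and are not affected.

**Theorem 4.3** *Let $a_t$ be positive, predictable and non-decreasing, with $a_t\to\infty$ and $a_t/a_{t-1}\to1$. Suppose that, for some predictable processes $P_t\ge0$ and $\lambda_t$,*

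$$2\Delta_{t-1}\Gamma_t^{-1}b_t(\Delta_{t-1})+P_t\le-\lambda_t\Delta_{t-1}^2\qquad\text{eventually}.$$

*Put $d_t=[1-a_{t-1}/a_t-\lambda_t]^+$ and $e_t=[\Gamma_t^{-2}q_t(\Delta_{t-1})-P_t]^+$. If $\sum_td_t<\infty$ and $\sum_ta_t^pe_t<\infty$ almost surely for each $p\in(0,1)$, then $a_t^\delta\Delta_t\to0$ for every $\delta\in(0,1/2)$.*

**Theorem 4.4** *Suppose that the truncation in (4.1) is eventually inactive, that $\Gamma_t\to\infty$ in probability, and that the sums*

$$\sum_{s=1}^t\big[(\Gamma_s-\Gamma_{s-1})\Delta_{s-1}+b_s(\Delta_{s-1})\big],\qquad \sum_{s=1}^t\big[\zeta_s(\Delta_{s-1})-\zeta_s(0)-b_s(\Delta_{s-1})\big] \tag{4.3}$$

*both tend to zero in probability after division by $\Gamma_t^{1/2}$. Then $\Gamma_t^{1/2}\big(\Delta_t-\Gamma_t^{-1}\sum_{s=1}^t\zeta_s(0)\big)\to0$ in probability.*

## 5 Examples

### 5.1 Student innovations

Let $X_t$ be a stationary AR(1) process with $|\theta|<1$ and i.i.d. Student innovations with $\nu>2$ degrees of freedom. Then

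$$\psi(z)=\frac{(\nu+1)z}{\nu+z^2},\qquad i_g=\frac{\nu+1}{\nu+3},\qquad\sigma^2=\frac{\nu}{\nu-2}.$$

The function $\psi$ is odd, and its first two derivatives are bounded. Integration by parts gives $E\psi'(\xi_1)=i_g$, so Taylor's formula yields (C2) with $\kappa=1$, and also (C3). The moment condition holds when $1/\nu<\varepsilon<1/2$.

For such $\varepsilon$, procedure (2.3) is therefore efficient, with limiting variance $(1-\theta^2)(\nu-2)(\nu+3)/(\nu(\nu+1))$. In [12] this is stated for $\nu\ge5$.

### 5.2 AR($m$) processes

Let $X_t=\theta^TY_{t-1}+\xi_t$, where $Y_{t-1}=(X_{t-1},\dots,X_{t-m})^T$. Define $\hat\theta_t^{LS}$ and $\hat\theta_t$ by the vector forms of (2.2) and (2.3). That is, the regressor is $Y_{t-1}$, the residual at a point $z$ is $X_t-z^TY_{t-1}$, and $\hat I_t=\hat I_{t-1}+Y_{t-1}Y_{t-1}^T$ with $\hat I_0$ symmetric and positive definite. Let $U_t$ be the closed Euclidean ball with centre $\hat\theta_t^{LS}$ and radius $c\|\hat I_t\|^{-\varepsilon}$. This procedure is proposed in [12, Section 2], but is analysed there only for $m=1$.

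**Corollary 5.1** *Suppose that $1-\theta^{(1)}z-\dots-\theta^{(m)}z^m$ has no zeros in $|z|\le1$ and that $X_t$ is the stationary solution. Let $c>0$ and $0<\varepsilon<1/2$. Let the innovations be i.i.d. with density $g$, mean zero and $E|\xi_1|^{1/\varepsilon}<\infty$, and let (C2) and (C3) hold. Then $t^\delta\Delta_t\to0$ almost surely for every $\delta<1/2$, and*

$$t^{1/2}\Delta_t\xrightarrow{d}\mathcal N\big(0,(i_g\Sigma)^{-1}\big),\qquad \Sigma=EY_0Y_0^T.$$

## A Proofs

Below, $C$ denotes a finite quantity which may depend on the sample path, but not on $t$, and may change from line to line.

**Proof of Theorem 3.1** Decrease $\kappa$, if necessary, so that $2+\kappa\le1/\varepsilon$. By Lemma B.1, $\hat I_t/t\to\mu=\sigma^2/(1-\theta^2)$, $X_t=o(t^\varepsilon)$ and $E|X_0|^{2+\kappa}<\infty$.

*Step 1: two points near $\theta$.* By (2.2), $\hat I_t(\hat\theta_t^{LS}-\theta)$ is a constant plus the martingale $\sum_{s\le t}X_{s-1}\xi_s$. Lemma B.2 gives $\hat\theta_t^{LS}-\theta=o(t^{-\delta})$ for every $\delta<1/2$. Since $\hat\theta_t\in U_t$,

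$$\Delta_t=O(t^{-\varepsilon}),\qquad w_t:=X_{t-1}\Delta_{t-1}\to0. \tag{A.1}$$

Choose $\tau>0$ with $h\le1$ on $[-\tau,\tau]$, and put $v_t=w_t\mathbf 1_{\{|w_t|\le\tau\}}$. Then $v_t$ is $\mathcal F_{t-1}$-measurable and $v_t=w_t$ eventually. Define

$$M_t=\sum_{s=1}^tX_{s-1}\big[\psi(\xi_s-v_s)-Q(v_s)\big],\qquad \theta_t^*=\theta+\Gamma_t^{-1}M_t.$$

Since $\xi_s$ is independent of $\mathcal F_{s-1}$, $M_t$ is a martingale whose increments have second moments at most $2\mu(i_g+1)$. By Lemma B.2, $\theta_t^*-\theta=o(t^{-\delta})$ for every $\delta<1/2$. In particular $\theta^*_t-\hat\theta_t^{LS}=o(t^{-\varepsilon})$, so $\theta_t^*\in U_t$ eventually.

*Step 2: the pathwise inequality.* Put $D_t=\Gamma_t(\hat\theta_t-\theta_t^*)=\Gamma_t\Delta_t-M_t$. Since $\Gamma_t=\Gamma_{t-1}+i_gX_{t-1}^2$, (2.3) gives

$$\Gamma_t(\tilde\theta_t-\theta)=\Gamma_{t-1}\Delta_{t-1}+X_{t-1}\big[i_gw_t+\psi(\xi_t-w_t)\big].$$

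Subtracting $M_t$ cancels the term containing $\xi_t$ whenever $v_t=w_t$. Hence, by (2.4) and (C2), eventually

$$|D_t|\le|\Gamma_t(\tilde\theta_t-\theta_t^*)|=\big|D_{t-1}+X_{t-1}[i_gw_t+Q(w_t)]\big|\le|D_{t-1}|+C|X_{t-1}|^{2+\kappa}|\Delta_{t-1}|^{1+\kappa}. \tag{A.2}$$

*Step 3: a Gronwall estimate.* Let $r=\kappa\varepsilon/3$, so that $0<r<1/2$. By (A.1) and Lemma B.2,

$$|\Delta_{t-1}|^\kappa\le Ct^{-3r},\qquad|\Delta_{t-1}|=\big|\Gamma_{t-1}^{-1}(D_{t-1}+M_{t-1})\big|\le Ct^{-1}\big(|D_{t-1}|+t^{1/2+r}\big).$$

Insert these bounds into (A.2) and multiply by $t^{r-1/2}$, which decreases in $t$. For $u_t=1+t^{r-1/2}|D_t|\ge1$ we obtain, eventually,

$$u_t\le u_{t-1}+C|X_{t-1}|^{2+\kappa}t^{-1-3r}(u_{t-1}+t^{2r})\le u_{t-1}\big(1+2C|X_{t-1}|^{2+\kappa}t^{-1-r}\big).$$

The series $\sum_t|X_{t-1}|^{2+\kappa}t^{-1-r}$ has finite expectation, so it converges almost surely. Therefore $u_t$ is bounded, that is, $D_t=O(t^{1/2-r})$ and

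$$\Delta_t=\Gamma_t^{-1}M_t+O(t^{-1/2-r}). \tag{A.3}$$

By Step 1, $t^\delta\Delta_t\to0$ for every $\delta<1/2$.

*Step 4: the limit law.* By (C2) and (C3), $E\psi(\xi_1)=Q(0)=0$. So $S_t=\sum_{s\le t}X_{s-1}\psi(\xi_s)$ is a martingale. The increments of $M_t-S_t$ are the conditionally centred versions of $X_{s-1}[\psi(\xi_s-v_s)-\psi(\xi_s)]$. By orthogonality,

$$E(M_t-S_t)^2\le\sum_{s=1}^tE\big[X_{s-1}^2h(v_s)\big].$$

Now $1\ge h(v_s)\to0$ almost surely, and $X_{s-1}^2$ is bounded in $L^{1+\kappa/2}$. By Hölder's inequality and bounded convergence the summands tend to zero. Thus $M_t-S_t=o_P(t^{1/2})$, and (A.3) gives (3.1).

Finally, Lemma B.3 gives $t^{-1/2}S_t\xrightarrow{d}\mathcal N(0,i_g\mu)$. Both $\Gamma_t/t$ and $I_t/t$ tend to $i_g\mu$, and (3.2) follows. $\diamondsuit$

The proofs for Section 4 use the following version of the Robbins–Siegmund theorem [9]. We obtain it from the classical multiplicative decomposition of a positive process, which needs no stopping times and allows $V_t\le W_t$ to hold only eventually.

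**Lemma A.1** *Let $V_t$ and $W_t$ be non-negative adapted processes with $V_t\le W_t$ eventually, and put $k_t=E(W_t\mid\mathcal F_{t-1})-V_{t-1}$. If $\sum_tk_t^+/(1+V_{t-1})<\infty$ almost surely, then $V_t$ has a finite limit and $\sum_tk_t^-<\infty$.*

**Proof** Put $y_t=k_t/(1+V_{t-1})>-1$ and

$$L_t=\prod_{s=1}^t\frac{1+W_s}{E(1+W_s\mid\mathcal F_{s-1})},\qquad B_t=\prod_{s=1}^t(1+y_s),\qquad R_t=\frac{1+V_t}{L_tB_t}.$$

Each of these has a finite limit. Indeed, $L_t$ is a positive martingale, $\sum_ty_t^+<\infty$, and $R_t/R_{t-1}=(1+V_t)/(1+W_t)\le1$ eventually. Hence $1+V_t=L_tB_tR_t$ converges. Its limit is at least $1$, so $\lim B_t>0$, which forces $\sum_ty_t^-<\infty$. As $V_t$ is bounded, $\sum_tk_t^-<\infty$. $\diamondsuit$

**Proof of Theorem 4.1** Part (i) holds because $|\Delta_t|\le\beta_t-\alpha_t$ eventually.

Let $\tilde\Delta_t=\Delta_{t-1}+\Gamma_t^{-1}\zeta_t(\Delta_{t-1})$. By (2.4), $|\Delta_t|\le|\tilde\Delta_t|$ eventually. Also, $E(\tilde\Delta_t^2\mid\mathcal F_{t-1})=\Delta_{t-1}^2+K_t(\Delta_{t-1})$. Lemma A.1 with $V_t=\Delta_t^2$ and $W_t=\tilde\Delta_t^2$ gives (ii), together with $\sum_t[K_t(\Delta_{t-1})]^-<\infty$.

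Where $\lim|\Delta_t|>0$, the point $u=\Delta_{t-1}$ eventually belongs to the set in (4.2), for small enough $\eta$. The series in (4.2) then converges, which proves (iii). $\diamondsuit$

**Proof of Theorem 4.3** Take $2\delta<p<1$, $V_t=a_t^p\Delta_t^2$ and $W_t=a_t^p\tilde\Delta_t^2$, with $\tilde\Delta_t$ as above. Since $1-\lambda_t\le a_{t-1}/a_t+d_t$, eventually

$$E(W_t\mid\mathcal F_{t-1})\le\Big(\frac{a_t}{a_{t-1}}\Big)^p\Big(\frac{a_{t-1}}{a_t}+d_t\Big)V_{t-1}+a_t^pe_t\le(1+2d_t)V_{t-1}+a_t^pe_t.$$

By Lemma A.1, $V_t$ is bounded, so $a_t^{2\delta}\Delta_t^2\to0$. $\diamondsuit$

**Proof of Theorem 4.4** This is the telescoping argument of [12]. Eventually, the increment of $\Gamma_t\Delta_t-\sum_{s\le t}\zeta_s(0)$ is the sum of the $t$-th terms of the two sums in (4.3). This process therefore differs from the total of those sums by an eventually constant term. Now divide by $\Gamma_t^{1/2}$. $\diamondsuit$

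**Proof of Corollary 5.1** The process is a causal moving average with summable coefficients, and $\Sigma$ is positive definite (see [3, Theorem 3.1.1 and Proposition 5.1.1]). As in Lemma B.1, $E|Y_0|^{1/\varepsilon}<\infty$, $Y_t=o(t^\varepsilon)$ and $\hat I_t/t\to\Sigma$.

Repeat the proof of Theorem 3.1 with $Y_{t-1}$ in place of $X_{t-1}$, with $w_t=Y_{t-1}^T\Delta_{t-1}$ and $\mathcal F_t=\sigma(X_s:s\le t)$, and with Euclidean norms. Apply Lemma B.2 to each coordinate and Lemma B.3 to each linear combination. Only the first inequality in (A.2) needs a new justification. The argument for it is close to [14, Remark 3.4].

The inequality is trivial if $\tilde\theta_t\in U_t$. Otherwise $\hat\theta_t$ is a convex combination of $\tilde\theta_t$ and the centre $\hat\theta_t^{LS}$, so it suffices to show that

$$|\Gamma_t(\hat\theta_t^{LS}-\theta_t^*)|\le|\Gamma_t(\tilde\theta_t-\theta_t^*)|.$$

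The left side is $o(t^{1-\varepsilon})$ by Step 1. Since $\tilde\theta_t\notin U_t$, the right side is at least $\|\Gamma_t^{-1}\|^{-1}\big(c\|\hat I_t\|^{-\varepsilon}-o(t^{-\varepsilon})\big)$, which is asymptotic to a positive multiple of $t^{1-\varepsilon}$. So the inequality holds eventually. $\diamondsuit$

## B Auxiliary results

**Lemma B.1** *Under (C1), $|\theta|<1$ and the sequence $(X_{t-1},\xi_t)$ is stationary and ergodic. Moreover, $EX_0^2=\mu=\sigma^2/(1-\theta^2)$, $E|X_0|^{1/\varepsilon}<\infty$, $\hat I_t>0$ for $t\ge1$, $\hat I_t/t\to\mu$ and $X_t=o(t^\varepsilon)$.*

**Proof** The characteristic functions $\varphi$ of $X_0$ and $\chi$ of $\xi_1$ satisfy $\varphi(u)=\varphi(\theta^tu)\prod_{j=0}^{t-1}\chi(\theta^ju)$. Since $\xi_1$ has a density, $|\chi|$ is bounded away from $1$ outside any neighbourhood of zero. So $|\theta|\ge1$ would force $\varphi(u)=0$ for all $u\ne0$, which is impossible.

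Letting $t\to\infty$ now shows that the process has the law of the moving average $\sum_{j\ge0}\theta^j\xi_{t-j}$, with the innovations extended to negative times. This gives ergodicity, the moments, and $X_0\neq0$ almost surely. The last two claims follow from the ergodic theorem applied to $X_t^2$ and $|X_t|^{1/\varepsilon}$. $\diamondsuit$

**Lemma B.2** *If the increments of a martingale $Z_t$ have bounded second moments, then $Z_t=o(t^{1/2+r})$ almost surely for every $r>0$.*

**Proof** The martingale $\sum_{s\le t}s^{-1/2-r}(Z_s-Z_{s-1})$ is bounded in $L^2$ and so converges. Apply Kronecker's lemma. $\diamondsuit$

**Lemma B.3** (Billingsley [1]) *If $z_t$ is a stationary ergodic martingale difference sequence with $Ez_1^2<\infty$, then $t^{-1/2}\sum_{s=1}^tz_s\xrightarrow{d}\mathcal N(0,Ez_1^2)$.*
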